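# Worst-Case Iteration Bounds for Block Optimal Ascent on Block Constrained Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Block Optimal Ascent (BOA) algorithm of Shtern and Ben-Tal maximizes a convex quadratic form over a product of $m$ Euclidean balls by optimizing exactly over one block at a time. Their analysis gives the greedy and randomized versions a rate of $O(N^{-1/2})$, which corresponds to $O(1/\epsilon)$ iterations until no block can gain more than an $\epsilon$ fraction of the optimal value. For starting points at which all constraints are active, we improve this to $O(1/N)$ and $O(1/\sqrt\epsilon)$, uniformly in the data, and in expectation for the randomized version. For blocks of size at most $d$, where $d\ge2$, the constant is $d^{O(m)}$. For objectives of fixed rank it is polynomial in $m$ and $\log(1/\epsilon)$. Conversely, for $d\ge3$, $m\ge6$ and small $\epsilon$, there are instances on which every order of the blocks needs $\Omega\big((d-1)^{\lfloor (m-2)/4\rfloor}/(m\sqrt\epsilon)\big)$ iterations. We also show that the limit points of the cyclic version need not be stationary.

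## 1 Introduction

This paper concerns the quadratically constrained problem

$$
\begin{aligned}
Opt=\max_{x_i\in\mathbb R^{n_i},\ i=1,\dots,m}\quad & F(x)=\Big\|\sum_{i=1}^m A_ix_i\Big\|^2\\
\text{s.t.}\quad & \|x_i\|\le1,\qquad i=1,\dots,m,
\end{aligned}\tag{PN}
$$

in $n=\sum_i n_i$ variables. We denote the rank of $[A_1,\dots,A_m]$ by $\rho$.

Problem (PN) includes MAX-CUT, unimodular programming and the computation of ground states of vector spin glasses. It also describes the worst-case noise in robust linear estimation. In that application $m$ grows with the time horizon, while $\rho$ is bounded by the dimension of the state [15].

With all blocks but one fixed, (PN) is a trust region subproblem and can be solved globally. Shtern and Ben-Tal [15] based their *Block Optimal Ascent* (BOA) algorithm on this fact. Closely related schemes are the alternating variable method of Zhang and Liao [18] and the maximum block improvement method of Chen et al. [4]. The main convergence results of [15], Theorems 7.6 and 7.7, state that a measure of block-wise optimality falls to $O(N^{-1/2})$ within $N$ greedy or randomized iterations. Erdogdu et al. [7] later obtained the same order for the gradient norm of block maximization on Burer–Monteiro problems, and a local linear rate under a quadratic decay condition.

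Faster rates for semialgebraic problems usually come from the Kurdyka–Łojasiewicz inequality, as in Bolte et al. [3] and Josz [10]. Their constants depend on the instance. They also use a bound on the length of a step in terms of its gain. BOA has no such bound, because a block may jump between two distant points of almost equal value.

Bounds that are uniform in the data are known in real algebraic geometry. Yomdin [17] estimated the set of nearly critical values of a polynomial. D'Acunto and Kurdyka [6] bounded the length of gradient trajectories by that of the *talweg*, the curve on which the gradient is smallest within each level set (see also [2]). The explicit bounds of this kind are exponential in $n$. The closest result to our first upper bound is due to Coste and Moussa [5]. They combined the talweg with Barvinok's treatment of few quadrics to bound by $n^{O(k)}$ the geodesic diameter of a subset of the unit ball defined by $k$ quadrics.

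We determine the worst-case behavior of BOA as follows. Let $N_\epsilon$ be the number of iterates at which some block can gain more than $\epsilon\, Opt$. The argument of [15] gives $N_\epsilon\le1/\epsilon$ for greedy BOA. Assuming, as is done there, that all constraints are active at the starting point, we prove

$$
N_\epsilon\le\frac{1}{\sqrt\epsilon}\,\min\Big\{192(n+2)^2\prod_{i=1}^m 8n_i^2,\ \ m^{\rho+1}\big(C_0\log(2/\epsilon)\big)^{3\rho+6}\Big\},
$$

where $C_0$ is an absolute constant. Randomized BOA satisfies the same bound in expectation, with an extra factor $m$. No nondegeneracy is assumed. The first term is polynomial in the block sizes for fixed $m$, and gives the rate $O(1/N)$ in the measure of [15]. The second term is polynomial in $m$ for fixed rank, which is the situation in robust estimation.

These bounds are better than $1/\epsilon$ only when $\epsilon$ is small relative to their constants, and we show that some such restriction is necessary. For blocks of size at most $d$, where $d\ge3$, the best coefficient of $1/\sqrt\epsilon$ grows as $d^{\Theta(m)}$. With $O(\log(1/\epsilon))$ blocks of size at most three, the bound $1/\epsilon$ is tight up to logarithmic factors. Finally, we give an instance on which no limit point of cyclic BOA is stationary, so Theorem 7.3(iii) of [15] does not hold as stated.

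Our results concern the BOA iteration and not the complexity of (PN) itself. For a fixed number of quadrics, algebraic methods of a different nature are available [1].

**Paper organization.** Section 2 defines the algorithms and compares the optimality measures. Section 3 proves a packing inequality for nearly stationary values. Section 4 derives the upper bounds, and Section 5 the lower bound. Section 6 treats the cyclic order. One technical proof is left to the appendix.

## 2 Block Gaps and the BOA Algorithms

Let $C$ be the feasible set of (PN), and let $M\subset C$ be the product of the unit spheres. We write $\operatorname{grad}$ for the gradient along a product of spheres, that is, the tangential part of the ordinary gradient. For $x\in C$ put

$$
u=\sum_jA_jx_j,\qquad a_i=A_i^Tu,\qquad \mu_i=x_i^Ta_i,\qquad r_i=a_i-\mu_ix_i .
$$

Then $F(x)=\|u\|^2=\sum_i\mu_i$, and on $M$ we have $\operatorname{grad}F=2r$.

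**Definition 2.1.** The *gap of block* $i$ and the *gap* at $x\in C$ are

$$
\gamma_i(x)=\max_{\|y\|\le1}F(y,x_{-i})-F(x),\qquad \gamma(x)=\max_i\gamma_i(x),
$$

where $(y,x_{-i})$ is $x$ with block $i$ replaced by $y$. The point $x$ is *block-wise optimal* if $\gamma(x)=0$.

An iteration of BOA replaces one block by an exact maximizer. *Greedy BOA* (GBOA) selects a block with the largest gap. *Randomized BOA* (RBOA) selects uniformly, either among all blocks or among those other than the one just updated. *Cyclic BOA* (CBOA) visits the blocks in a fixed cyclic order. For a run $\{x^k\}$ and $\epsilon\in(0,1)$, set

$$
N_\epsilon=\#\{k\ge0:\gamma(x^k)>\epsilon\,Opt\}.
$$

In particular, $N_\epsilon$ bounds the index of the first iterate whose gap is at most $\epsilon\,Opt$.

**Assumption 2.1.** Every $A_i$ is nonzero, and $x^0\in M$.

Both conditions are also used in the analysis of GBOA in [15]. A nonconstant convex function on a ball attains its maximum only on the boundary. Hence all iterates lie in $M$, and one preliminary sweep over the blocks brings any feasible point into $M$.

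The rates in [15] are stated in terms of projected gradient steps. For $t>0$ let $G_t^i(y)=(y_i^+-y_i)/t$, where $y_i^+$ is the projection of $y_i+ta_i(y)$ onto the unit ball. Let $X_i(x)$ be the set of feasible $y$ with $y_{-i}=x_{-i}$ and $F(y)\ge F(x)$, and put

$$
\theta_t(x)=\sum_{i=1}^m\max_{y\in X_i(x)}\|G^i_t(y)\| .
$$

In this notation, Theorem 7.6 of [15] states that GBOA satisfies

$$
\min_{k<N}\theta_t(x^k)\le m\sqrt{\frac{Opt-F(x^0)}{2tN}}.\tag{1}
$$

The following lemma shows that the gap controls $\theta_t$, as well as the other quantities we need.

**Lemma 2.1.** *Let $x\in C$, and let $\hat a_i$ be a unit vector with $a_i=\|a_i\|\hat a_i$. Then:*

*(i) $2(\|a_i\|-\mu_i)+\|A_i(\hat a_i-x_i)\|^2\le\gamma_i(x)$, and both terms on the left are nonnegative.*

*(ii) $\|A_i\|^2\le\gamma_i(x)+4\|a_i\|$, and $\sum_i\|a_i\|\le Opt$.*

*(iii) If $x\in M$, then $\|r\|^2\le Opt\cdot\gamma(x)$.*

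*(iv) $\theta_t(x)\le m\sqrt{\gamma(x)/(2t)}$ for every $t>0$.*

*Proof.* We use the identity

$$
F(y,x_{-i})-F(x)=2a_i^T(y-x_i)+\|A_i(y-x_i)\|^2.\tag{2}
$$

(i) Take $y=\hat a_i$ in (2).

(ii) Let $v$ be a unit vector with $\|A_iv\|=\|A_i\|$. For one of $y=\pm v$ the last term of (2) is at least $\|A_i\|^2$, while the first term is at least $-4\|a_i\|$. Moreover, $\sum_i\|a_i\|=u^T\sum_iA_i\hat a_i\le Opt$ by the Cauchy–Schwarz inequality.

(iii) By (i),
$$\|r_i\|^2=(\|a_i\|+\mu_i)(\|a_i\|-\mu_i)\le\|a_i\|\gamma_i(x).$$
Sum over $i$ and use (ii).

(iv) Let $y\in X_i(x)$. The projection inequality gives $t\,a_i(y)^T(y_i^+-y_i)\ge\|y_i^+-y_i\|^2$. Applying (2) at $y$, we get
$$2t\|G^i_t(y)\|^2\le F(y_i^+,x_{-i})-F(y)\le\gamma_i(x).\qquad\square$$

## 3 Nearly Stationary Values on a Product of Spheres

The bound (1) rests on the fact that the gains of BOA have a bounded sum. We will show that their square roots also have a bounded sum. Following [5, 6], we charge the gains to disjoint pieces of a talweg, and we bound its length by counting its intersections with hyperplanes.

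The count uses the *multihomogeneous Bézout theorem* [12]. Consider a square polynomial system whose variables are divided into groups of sizes $k_1,\dots,k_s$, and suppose that equation $e$ has degree at most $d_{ej}$ in group $j$. Then the number of isolated complex solutions is at most the coefficient of $\prod_j\zeta_j^{k_j}$ in $\prod_e\big(\sum_jd_{ej}\zeta_j\big)$.

Define

$$
K=192(n+2)^2\prod_{i=1}^m 8n_i^2 .
$$

**Proposition 3.1.** *Let $f$ be a polynomial on $\mathbb R^n$ of degree at most $D$, where $D\ge2$. Let $x^1,\dots,x^N\in M$ and $g_1,\dots,g_N\in(0,1]$. Suppose that the intervals $(f(x^k),f(x^k)+g_k)$ are pairwise disjoint, and that $\|\operatorname{grad}f(x^k)\|\le2\sqrt{g_k}$ for all $k$. Then*

$$
\sum_{k=1}^N\sqrt{g_k}\le6(n+2)\,4^{m+1}D^{2n+4}.
$$

*If $D=2$, the sum is also at most $K$.*

*Proof.* *Step 1: filling the intervals.* Append a block $(c,s)$ on the unit circle. The resulting product $\tilde M$ has $\tilde m=m+1$ blocks and lies in dimension $\tilde n=n+2$. Put $\tilde f=f+s^2$. Along the path
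$$s\mapsto(x^k,\sqrt{1-s^2},s),\qquad 0\le s\le\sqrt{g_k},$$
the function $\tilde f$ rises from $f(x^k)$ to $f(x^k)+g_k$, and $\|\operatorname{grad}\tilde f\|^2\le4g_k+4s^2\le8g_k$.

Fix compact intervals $J_k\subset(f(x^k),f(x^k)+g_k)$. For the rest of the proof $x$ denotes a point of $\mathbb R^{\tilde n}$. Let
$$h(x)=\tilde f(x)+x^TSx+2b^Tx,$$
with $S$ symmetric. If $(S,b)$ is small enough, then by the intermediate value theorem:

$(*)$ every value in $J_k$ is taken by $h$ at a point of $\tilde M$ where $\|\operatorname{grad}h\|<3\sqrt{g_k}$.

*Step 2: the talweg.* For $\mu\in\mathbb R^{\tilde m}$ let $\Lambda(\mu)$ be the block diagonal matrix with blocks $\mu_iI$. Let $\Gamma$ be the set of solutions $(x,r,\mu,\nu,\lambda)\in\mathbb R^{2\tilde n+2\tilde m+1}$, with $r\ne0$, of

$$
\begin{aligned}
&\tfrac12\nabla h(x)-\Lambda(\mu)x-r=0,\\
&\big(\tfrac12\nabla^2h(x)-\Lambda(\mu)-\lambda I\big)r-\Lambda(\nu)x=0,\\
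&\|x_i\|^2=1,\qquad x_i^Tr_i=0,\qquad i=1,\dots,\tilde m .
\end{aligned}\tag{3}
$$

The first and third lines say that $x\in\tilde M$ and $\operatorname{grad}h(x)=2r$.

A variation $(\delta S,\delta b)$ changes the first two lines by $(\delta S\,x+\delta b,\ \delta S\,r)$ and does not affect the third. Since $r\neq0$, these changes fill $\mathbb R^{2\tilde n}$. At a solution, the $2\tilde m$ functions in the third line have independent differentials in $(x,r)$. Hence, by the parametric transversality theorem [8], for almost every $(S,b)$ the Jacobian of (3) has full row rank at all points of $\Gamma$. Fix such a pair, small enough for $(*)$. Then $\Gamma$ is a smooth one-dimensional manifold.

Let $v\in J_k$ be a regular value of $h$ on $\tilde M$. Let $x$ minimize $\|r\|^2$ on the compact level set $\{h=v\}\cap\tilde M$, where $r=\frac12\operatorname{grad}h$. Because $x_i^Tr_i=0$, the derivative of $\|r\|^2$ in a tangent direction $\xi$ equals
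$$2\xi^T\big(\tfrac12\nabla^2h-\Lambda(\mu)\big)r.$$
It vanishes for every tangent $\xi\perp r$. This is exactly the second line of (3), for some $\nu$ and $\lambda$. By $(*)$ and Sard's theorem, $h$ therefore takes almost every value in $J_k$ on the set

$$
\Gamma_k=\{(x,r,\mu,\nu,\lambda)\in\Gamma:\ h(x)\in J_k,\ 2\|r\|<3\sqrt{g_k}\}.
$$

These sets are disjoint, and on $\Gamma_k$ we have $|dh|=2|r^Tdx|\le3\sqrt{g_k}\,\|dx\|$. Consequently

$$
\sum_k\frac{|J_k|}{\sqrt{g_k}}\le3\int_\Gamma\|dx\| .\tag{4}
$$

*Step 3: the length.* Let $\omega$ be one of the $\tilde n$ scalar coordinates of $x$. Almost every $\omega_0\in[-1,1]$ is a regular value of $\omega$ on $\Gamma$. For such a value, each point of $\Gamma$ with $\omega=\omega_0$ is a nonsingular solution of the square system formed by (3) and $\omega=\omega_0$. It is therefore an isolated complex solution. If $B$ bounds the number of isolated solutions, then

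$$
\int_\Gamma\|dx\|\le\sum_\omega\int_\Gamma|d\omega|=\sum_\omega\int_{-1}^1\#\big(\Gamma\cap\{\omega=\omega_0\}\big)\,d\omega_0\le2\tilde nB .
$$

Letting the $J_k$ exhaust the open intervals in (4), we obtain $\sum_k\sqrt{g_k}\le6\tilde nB$.

With a single group of variables, Bézout's theorem gives $B=4^{\tilde m}D^{2\tilde n}$. This proves the first bound.

For $D=2$, take $(x,r)$ as one group, with symbol $X$. Take each $\mu_i$, each $\nu_i$ and $\lambda$ as a group of its own, with symbols $U_i$, $V_i$ and $Z$. The first two lines of (3) are affine in $(x,r)$. We therefore need the coefficient of $X^{2\tilde n}Z\prod_iU_iV_i$ in

$$
X\,(2X)^{2\tilde m}\prod_{i=1}^{\tilde m}(X+U_i)^{n_i}(X+U_i+V_i+Z)^{n_i}.
$$

There are at most $\tilde n$ factors that can supply $Z$, at most $2n_i$ that can supply $U_i$, and at most $n_i$ that can supply $V_i$. Since $n_{m+1}=2$, we may take
$$B=\tilde n\prod_{i=1}^{\tilde m}8n_i^2=32\,\tilde n\prod_{i=1}^m8n_i^2,$$
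and then $6\tilde nB=K$. $\square$

## 4 Rate of Convergence of Greedy and Randomized BOA

The proofs in this section use only the following property of the iterates. In particular, they place no restriction on the length of a step.

**Definition 4.1.** A family of feasible points with positive gaps is *separated* if the intervals $(F(x),F(x)+\gamma(x))$ of its members are pairwise disjoint.

GBOA satisfies $F(x^{k+1})=F(x^k)+\gamma(x^k)$, so its iterates with positive gap form a separated family.

### 4.1 A Bound in Terms of the Block Sizes

**Theorem 4.1.** *Every separated family in $M$ satisfies $\sum\sqrt{\gamma(x)}\le K\sqrt{Opt}$. In particular, under Assumption 2.1, GBOA satisfies*

$$
N_\epsilon\le\frac K{\sqrt\epsilon}\qquad\text{and}\qquad\min_{k<N}\theta_t(x^k)\le\frac{mK}{N}\sqrt{\frac{Opt}{2t}}
$$

*for all $\epsilon\in(0,1)$, $N\ge1$ and $t>0$.*

*Proof.* Apply Proposition 3.1 to any finite subfamily, with $f=F/Opt$ and $g_k=\gamma(x^k)/Opt$. The condition on the gradients is Lemma 2.1(iii). This proves the first statement.

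Each iterate counted by $N_\epsilon$ contributes more than $\sqrt{\epsilon\,Opt}$ to the sum, which gives the bound on $N_\epsilon$. One of the first $N$ iterates has $\sqrt{\gamma(x^k)}\le K\sqrt{Opt}/N$, and Lemma 2.1(iv) then gives the bound on $\theta_t$. $\square$

### 4.2 A Bound in Terms of the Rank

When $\rho$ is small it is natural to work with the vector $u$. We will see that iterates with a small gap correspond to nearly stationary points of $2\sum_i\|A_i^Tu\|-\|u\|^2$. This function contains $m$ square roots, so a direct degree count is again exponential in $m$. Instead we replace it locally by Taylor polynomials, an idea taken from Yomdin [17]. The regions are chosen so that their number is polynomial in $m$ and the degree does not depend on $m$.

We use the following bound of Warren [16] and Pollack and Roy [13]. If $s\ge\rho$, then $s$ polynomials of degree at most $D$ on $\mathbb R^\rho$ realize at most $(8eDs/\rho)^\rho$ sign vectors in $\{-1,0,1\}^s$.

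**Theorem 4.2.** *There is an absolute constant $C_0$ such that, for every $\epsilon\in(0,1)$, a separated family has at most*

$$
\frac{m^{\rho+1}\big(C_0\log(2/\epsilon)\big)^{3\rho+6}}{\sqrt\epsilon}
$$

*members with $\gamma(x)>\epsilon\,Opt$. In particular, this bounds $N_\epsilon$ for GBOA.*

*Proof.* After scaling and an orthogonal change of coordinates in $u$, we may assume that $Opt=1$ and $u\in\mathbb R^\rho$. Then $\|u\|$, $\|A_i\|$ and $\|a_i\|$ are at most $1$. Put $J=\lceil2\log_2(1/\epsilon)\rceil$, so that $2^{-J}\le\epsilon^2$.

Assign to each feasible $x$ a *type* $(j_1,\dots,j_m)$. Here $j_i=J$ if $\|a_i\|^2\le2^{-J}$. Otherwise $j_i\in\{0,\dots,J-1\}$ is defined by $2^{-j_i-1}<\|a_i\|^2\le2^{-j_i}$. The type is determined by the signs of the $mJ$ quadratic polynomials $\|A_i^Tu\|^2-2^{-j}$, $1\le j\le J$. There are therefore at most $(44mJ)^\rho$ types. When $mJ<\rho$, this follows from the trivial bound $3^{mJ}$.

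Let $T$ be the Taylor polynomial of degree $J$ of $\sqrt\tau$ at $\tau=1$. In the expansion $\sqrt{1-s}=1-\sum_{l\ge1}c_ls^l$ we have $0\le lc_l\le\frac12$. Hence

$$
|T(\tau)-\sqrt\tau|\le2^{-J},\qquad\Big|T'(\tau)-\frac1{2\sqrt\tau}\Big|\le2^{-J},\qquad\tfrac12\le\tau\le1 .\tag{5}
$$

Fix a type. Let $\psi_i(u)=2^{-j_i/2}\,T(2^{j_i}\|A_i^Tu\|^2)$ if $j_i<J$, and $\psi_i=0$ if $j_i=J$. Then
$$\psi(u)=2\sum_i\psi_i(u)-\|u\|^2$$
is a polynomial of degree at most $2J$.

Let $x$ be of this type, with $\gamma=\gamma(x)>\epsilon$. For every $i$ we have $\big|\psi_i(u)-\|a_i\|\big|\le\epsilon$, so Lemma 2.1(i) gives $|2\psi_i(u)-2\mu_i|\le3\gamma$. We also have $\|\nabla\psi_i(u)-A_ix_i\|\le3\sqrt\gamma$, by considering two cases.

- If $j_i<J$, then (5) gives $\|\nabla\psi_i(u)-A_i\hat a_i\|\le2^{1-J}\le2\sqrt\gamma$, and Lemma 2.1(i) gives $\|A_i(\hat a_i-x_i)\|\le\sqrt\gamma$.
- If $j_i=J$, then Lemma 2.1(ii) gives $\|A_ix_i\|^2\le\gamma+4\epsilon\le5\gamma$.

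Since $F(x)=2\sum_i\mu_i-\|u\|^2$ and $u=\sum_iA_ix_i$, summing over $i$ yields

$$
|\psi(u)-F(x)|\le3m\gamma,\qquad\|\nabla\psi(u)\|\le6m\sqrt\gamma .\tag{6}
$$

Now fix $g=2^l\epsilon<1$ with $l\ge0$ an integer, and consider the members of the given type with $g<\gamma\le2g$. Order them by their values of $F$, which differ by more than $g$. Keep the first, and every $14m$-th one after it. By (6), the values of $\psi$ at the kept members differ by at least $14mg-12mg=2mg$.

Regard $f=\psi/(9m)$ as a polynomial on $\mathbb R^{\rho+1}$ that does not depend on the last coordinate. Lift each kept $u$ to the point $(u,\sqrt{1-\|u\|^2})$ of the unit sphere. At these points the values of $f$ differ by at least $g'=2g/9$, and $\|\operatorname{grad}f\|\le2\sqrt{g'}$ by (6). Proposition 3.1, applied with one block of size $\rho+1$ and $D=2J$, shows that at most $96(\rho+3)(2J)^{2\rho+6}/\sqrt{g'}$ members were kept.

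Summing over the types and over $l$, the number of members with $\gamma>\epsilon$ is at most

$$
(44mJ)^\rho\cdot14m\cdot96(\rho+3)(2J)^{2\rho+6}\sum_{l\ge0}\frac{3}{\sqrt{2^{l+1}\epsilon}} ,
$$

which has the stated form. $\square$

### 4.3 Randomized BOA

**Theorem 4.3.** *Under Assumption 2.1, RBOA satisfies, for all $\epsilon\in(0,1)$, $N\ge1$ and $t>0$,*

$$
\mathbb E\,N_\epsilon\le\frac m{\sqrt\epsilon}\min\Big\{K,\ m^{\rho+1}\big(C_0\log(2/\epsilon)\big)^{3\rho+6}\Big\},\qquad
\mathbb E\min_{k<N}\theta_t(x^k)\le\frac{m^2K}N\sqrt{\frac{Opt}{2t}} .
$$

*Proof.* Call iteration $k$ *greedy* if $\gamma(x^k)>0$ and the selected block has the largest gap. The block that was just updated has gap zero. So whenever $\gamma(x^k)>0$, iteration $k$ is greedy with conditional probability at least $1/m$. For any nonnegative function $w$ with $w(0)=0$, it follows that

$$
\mathbb E\sum_kw(\gamma(x^k))\le m\,\mathbb E\sum_{k\text{ greedy}}w(\gamma(x^k)).
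$$

Since $F(x^k)$ is nondecreasing, the iterates with a greedy index form a separated family in every realization. Taking $w$ to be the indicator of $(\epsilon\,Opt,\infty)$, Theorems 4.1 and 4.2 give the first bound. Taking $w$ to be the square root, Theorem 4.1 and Lemma 2.1(iv) give the second. $\square$

*Remark 4.1.* An iteration of GBOA solves $m$ block subproblems, and an iteration of RBOA solves one. Measured in subproblems, the bounds for the two algorithms coincide.

## 5 Instances That Are Slow for Every Order

Our instance is a train of gears. A weak force turns the first wheel, and each wheel drives the next one $d-1$ times faster. The last wheel must travel very far before the first one arrives, but BOA can move it only in short steps. The same principle underlies Nesterov's Chebyshev–Rosenbrock function, a quartic with ratio two that was analyzed by Jarre [9]. Here we need a quadratic objective, and a ratio of $d-1$ from a bounded number of norm constraints.

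### 5.1 A Single Gear

Let $d\ge3$ and $q=d-1$. Identify $\mathbb R^2$ with $\mathbb C$, and write $e^\perp$ for the rotation of $e$ by a right angle. Let $W$ be the Euclidean space of symmetric tensors in $(\mathbb R^2)^{\otimes q}$, which has dimension $d$.

For $w\in W$ and $e\in\mathbb R^2$, let $w[e]$ be the contraction of the first factor of $w$ with $e$. It is a symmetric tensor of order $q-1$, so it lies in a space of dimension $q$. With $e_1=(1,0)$ and $e_2=(1,1)/\sqrt2$, define the linear maps

$$
Y_\alpha(z,w)=\big(w[e_\alpha],\ z^Te_\alpha^\perp\big)\in\mathbb R^d,\qquad\alpha=1,2 .
$$

The matrix $e_1e_1^T+e_2e_2^T$ has eigenvalues $1\pm1/\sqrt2$. Therefore

$$
\big(1-\tfrac1{\sqrt2}\big)\big(\|z\|^2+\|w\|^2\big)\le\sum_\alpha\|Y_\alpha\|^2\le2\big(\|z\|^2+\|w\|^2\big).\tag{7}
$$

Let $\Pi:W\to\mathbb C$ be the restriction of the linear map that sends $v_1\otimes\dots\otimes v_q$ to the complex product $v_1\cdots v_q$. Put $\kappa=1/\|\Pi\|\le1$. A *gear* is the quadratic form

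$$
p(z,w,y_1,y_2,z')=\sum_{\alpha=1}^2\|y_\alpha-Y_\alpha(z,w)\|^2+\kappa^2\|z'-\Pi w\|^2 ,
$$

considered on the product of the five unit spheres. We denote the angles of $z$ and $z'$ by $\varphi$ and $\varphi'$.

**Lemma 5.1.** *For every unit vector $z$, the form $p$ has a zero on this product with $z'=z^q$. Moreover, there are $\eta_1,C_1,\beta>0$, depending only on $d$, such that the following hold wherever $p\le\eta_1$.*

*(i) The number $\varphi'-q\varphi$ is within $1/10$ of a multiple of $\pi$.*

*(ii) Let $\tau=\partial p/\partial\varphi$ and $\tau'=\partial p/\partial\varphi'$. If the components of $\operatorname{grad}p$ in the blocks $w,y_1,y_2$ each have norm at most $\delta$, then*

$$
|\tau+q\tau'|\le5q\delta+C_1p^\beta\big(|\tau|+|\tau'|+3\delta\big).
$$

*Proof.* See Appendix A. $\square$

### 5.2 The Lower Bound

**Theorem 5.2.** *For every $d\ge3$ there are $c_d,C_d>0$ with the following property. For all $m\ge6$ and $\epsilon\in(0,1)$ there are an instance of (PN) with at most $m$ blocks, each of size at most $d$, and a point $x^0$, satisfying Assumption 2.1, such that BOA with any order of the blocks has $\gamma(x^k)>\epsilon\,Opt$ for all*

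$$
k<\min\left\{\frac{c_d\,m^{-C_d}}{\epsilon},\ \ \frac{(d-1)^{\lfloor(m-2)/4\rfloor}}{32000\,m\sqrt\epsilon}\right\}.
$$

*Proof.* Let $1\le\ell\le\lfloor(m-2)/4\rfloor$, and let

$$
0<\eta\le\eta_0:=\min\big\{\eta_1,\ 10^{-4},\ (\pi q)^{-2},\ (4mC_1)^{-1/\beta}\big\}.
$$

We use $4\ell+2$ blocks, namely $z_0,\dots,z_{\ell+1}$ and $w_j,y_{j1},y_{j2}$ for $j=1,\dots,\ell$. Put $p_j=p(z_{j-1},w_j,y_{j1},y_{j2},z_j)$ and

$$
P=\sum_{j=1}^\ell p_j+\|z_{\ell+1}-z_\ell\|^2,\qquad\Phi=\eta\operatorname{Re}(z_0^2)-P,\qquad F=7\|x\|^2+\Phi .
$$

By (7), $0\le P\le6\|x\|^2$. So $F$ is a positive definite quadratic form, and it defines an instance of (PN) with $Opt\le8m$. On $M$ it differs from $\Phi$ by a constant.

Let $\varphi_j$ be the angle of $z_j$. By Lemma 5.1 we can choose $x^0\in M$ with $P(x^0)=0$ and $\varphi_j=q^j\pi/4$ for $j\le\ell$. Then $\Phi(x^0)=0$. Since BOA is monotone, all iterates satisfy $0\le\Phi\le\eta$ and $P\le\eta$.

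*Step 1: the steps are short.* Suppose that an update of block $i$ takes $x$ to $x^+$, and put $\Delta=x_i^+-x_i$. Let $Q_i$ be the $i$th diagonal block of the matrix of $-\Phi$. By (7) and the form of $P$, we have $Q_i\succeq(1-1/\sqrt2-\eta)I$.

Optimality on the sphere gives $\frac12\nabla_i\Phi(x^+)=\lambda x_i^+$ for some $\lambda$. Since $\|\frac12\nabla P\|^2\le6P$, we have $|\lambda|\le\eta+\sqrt{6\eta}$. Expanding $\Phi-\lambda\|x_i\|^2$ around $x_i^+$ gives

$$
\Phi(x^+)-\Phi(x)=\Delta^T(Q_i+\lambda I)\Delta\ge\tfrac14\|\Delta\|^2 .
$$

Hence

$$
\sum_k\|x^{k+1}-x^k\|^2\le4\eta .\tag{8}
$$

*Step 2: the first wheel turns slowly.* Track the angles as real numbers, always moving along the shorter arc. An angle changes by at most $\pi/2$ times the length of the step, hence by at most $\pi\sqrt\eta$. Each difference $\varphi_j-q\varphi_{j-1}$, $1\le j\le\ell$, starts at $0$ and changes by at most $q\pi\sqrt\eta\le1$ per iteration. By Lemma 5.1(i) it stays in $[-1/10,1/10]$. Therefore $|\varphi_\ell-q^\ell\varphi_0|\le q^\ell/10$ at all iterates.

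Suppose that $|\varphi_0-\pi/4|\ge\pi/6$ at iterate $k$. Then $\varphi_\ell$ has moved by at least $(\pi/6-1/10)q^\ell$, so the first $k$ steps have total length at least $q^\ell/4$. By (8) and the Cauchy–Schwarz inequality, $k\ge q^{2\ell}/(64\eta)$. We conclude that

$$
\sin2\varphi_0\ge\tfrac12\qquad\text{for all }k<q^{2\ell}/(64\eta).\tag{9}
$$

*Step 3: the gradient stays large.* Consider an iterate as in (9), and let $\delta=\|\operatorname{grad}F\|$. For $j\le\ell$ put $\tau_j=\partial p_j/\partial\varphi_{j-1}$ and $\tau_j'=\partial p_j/\partial\varphi_j$. Let $\tau_{\ell+1}$ be the derivative of $\|z_{\ell+1}-z_\ell\|^2$ with respect to $\varphi_\ell$, which is minus its derivative with respect to $\varphi_{\ell+1}$. The components of $\operatorname{grad}F$ in the blocks $z_j$ give

$$
|\tau_{\ell+1}|\le\delta,\qquad|\tau'_j+\tau_{j+1}|\le\delta\quad(1\le j\le\ell),\qquad|2\eta\sin2\varphi_0+\tau_1|\le\delta .
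$$

Put $\sigma=1/(4\ell)$, so that $C_1p_j^\beta\le\sigma$, and put $\bar q=q(1+\sigma)/(1-\sigma)$. The blocks $w_j,y_{j1},y_{j2}$ enter $\Phi$ only through $p_j$. So Lemma 5.1(ii) applies, and gives

$$
|\tau_j|\le\bar q\,(|\tau_j'|+5\delta)\le\bar q\,(|\tau_{j+1}|+6\delta).
$$

We have $\bar q\ge2$ and $\bar q^{\,\ell}\le e^{2/3}q^\ell\le2q^\ell$. Iterating gives $|\tau_1|\le13\bar q^{\,\ell}\delta\le26q^\ell\delta$, and hence $\eta\le27q^\ell\delta$. Together with Lemma 2.1(iii), this shows that

$$
\|r(x^k)\|\ge\frac\eta{54q^\ell}\quad\text{and}\quad\frac{\gamma(x^k)}{Opt}\ge\Big(\frac\eta{432\,mq^\ell}\Big)^2\qquad\text{for all }k<\frac{q^{2\ell}}{64\eta}.\tag{10}
$$

*Step 4: choice of the parameters.* Let $\ell$ be the largest integer with $1\le\ell\le\lfloor(m-2)/4\rfloor$ for which $\eta:=500mq^\ell\sqrt\epsilon\le\eta_0$. By (10), $\gamma(x^k)>\epsilon\,Opt$ for all $k<q^\ell/(32000m\sqrt\epsilon)$.

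If $\ell=\lfloor(m-2)/4\rfloor$, this is the second term of the minimum. If $\ell$ is smaller, then $q^\ell>\eta_0/(500mq\sqrt\epsilon)$, and the bound exceeds $\eta_0/(1.6\cdot10^7m^2q\,\epsilon)$.

If no such $\ell$ exists, then $\epsilon>(\eta_0/(500mq))^2$. In this case take a single block with $A_1=(1,0)$ and $x^0=(0,1)^T$, for which $\gamma(x^0)=Opt$.

Finally, $\eta_0$ is at least $m^{-1/\beta}$ times a constant depending on $d$. We can therefore choose $c_d$ and $C_d$ so that $c_dm^{-C_d}$ is at most both $\eta_0/(1.6\cdot10^7m^2q)$ and $(\eta_0/(500mq))^2$. This covers the last two cases. $\square$

For fixed $m$ and $d$, the second term in Theorem 5.2 is the smaller one as $\epsilon\to0$. For $d=3$ and $m$ a large multiple of $\log(2/\epsilon)$, the first term is the smaller one. Combining this with Theorem 4.1 gives the following.

**Corollary 5.3.** *Let $T(m,d,\epsilon)$ be the worst-case number of iterations that GBOA needs to reach $\gamma\le\epsilon\,Opt$, under Assumption 2.1, on instances with at most $m$ blocks of size at most $d$.*

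*(i) For $d\ge3$, $m\ge6$ and all sufficiently small $\epsilon$,*

$$
\frac{(d-1)^{\lfloor(m-2)/4\rfloor}}{32000\,m}\le\sqrt\epsilon\;T(m,d,\epsilon)\le192(md+2)^2(8d^2)^m .
$$

*(ii) There are absolute constants $c,C'>0$ such that, whenever $m\ge C'\log(2/\epsilon)$,*

$$
\frac{c}{\epsilon\,\log^{C'}(2/\epsilon)}\le T(m,3,\epsilon)\le\frac1\epsilon .
$$

*Remark 5.1.* The order $1/N$ is also optimal for $\theta_t$, among bounds that are uniform in the data. For $x\in M$ the tangential part of $G_t^i(x)$ is $r_i/\max\{1,\|x_i+ta_i\|\}$, so $\theta_t(x)\ge\|r\|/(1+t\,Opt)$. For large $N$, taking $\eta=q^{2\ell}/(64N)$ in (10) gives
$$\min_{k<N}\theta_t(x^k)\ge \frac{q^\ell}{3456\,(1+8mt)\,N}.$$

## 6 The Cyclic Order

No rate is given for CBOA in [15], but Theorem 7.3(iii) there asserts that its limit points are stationary and block-wise optimal. The difficulty is that different blocks are optimal at different moments of a sweep, and the corresponding points need not approach each other. We show this by adapting Powell's example [14] to (PN).

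**Proposition 6.1.** *There are an instance of (PN) with block sizes $2,2,2,1$ and a point $x^0\in M$ such that every subproblem met by CBOA has a unique solution, and no limit point of the sequence of completed sweeps is stationary or block-wise optimal.*

*Proof.* Take blocks $(c_i,s_i)$ for $i=1,2,3$, followed by a scalar block $\sigma$, and let

$$
F=2\|x\|^2+c_1c_2+c_2c_3+c_1c_3-\tfrac12\sum_{i=1}^3\big(s_i-\tfrac45\sigma\big)^2 .
$$

This form is positive definite. As long as all $s_i$ are positive, the unique optimal value of the last block is $\sigma=1$.

With $\sigma=1$, block $i$ maximizes $hc-\frac12(s-\frac45)^2$ over the unit circle, where $h$ is the sum of the other two $c_j$. For $h>0$ every maximizer has $c,s\ge0$. On this quarter circle the derivative with respect to $c$ is $h-\chi(c)$, where

$$
\chi(c)=c\Big(\frac{4}{5\sqrt{1-c^2}}-1\Big).
$$

The function $\chi$ is nonpositive on $[0,\frac35]$ and increases from $0$ to $\infty$ on $[\frac35,1)$. So for $h\ne0$ the unique maximizer is $c=\operatorname{sign}(h)\,\chi^{-1}(|h|)$, with $s>0$.

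We claim that there is a strictly decreasing sequence with $b_0=\frac45$, $b_k\to\frac35$ and

$$
b_k-b_{k+1}=\chi(b_{k+2}),\qquad k\ge0 .\tag{11}
$$

Given $N$, set $b_{N+1}=\frac35$, take $b_N\in[\frac35,\frac45]$, and define the earlier terms by $b_k=b_{k+1}+\chi(\min\{b_{k+2},\frac45\})$. Then $b_0$ is a continuous function of $b_N$. It equals $\frac35$ at the left endpoint and is at least $\frac45$ at the right endpoint, so some choice gives $b_0=\frac45$. The terms are nonincreasing, so for this choice (11) holds for all $k<N$.

A diagonal subsequence as $N\to\infty$ yields a nonincreasing solution of (11) in $[\frac35,\frac45]$ with $b_0=\frac45$. If one term were $\frac35$, all later terms would be too, and (11) would force $b_0=\frac35$. So all terms exceed $\frac35$, and by (11) they decrease strictly. Their limit is a zero of $\chi$, hence equals $\frac35$. This proves the claim.

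Start CBOA from $(c_1,c_2,c_3)=(b_0,-b_1,b_2)$, with all $s_i>0$ and $\sigma=1$. By (11), the successive updates of the $c_i$ produce $-b_3,\ b_4,\ -b_5,\dots$. After $k$ sweeps,
$$(c_1,c_2,c_3)=(-1)^k(b_{3k},-b_{3k+1},b_{3k+2}).$$
The limit points therefore have $(c_1,c_2,c_3)=\pm\frac35(1,-1,1)$ and $s_i=\frac45$.

At either limit point, changing the sign of $c_2$ gains $36/25$, so the point is not block-wise optimal. The gradient of $F-2\|x\|^2$ in the second block is $(\pm\frac65,0)$, which is not parallel to that block. So the point is not stationary either. $\square$

*Remark 6.1.* The failure is easy to repair. If each sweep is preceded by one greedy iteration, then the points from which these iterations start form a separated family, as long as their gaps are positive. Theorems 4.1 and 4.2 then bound the number of sweeps.

**Conclusions.** Table 1 summarizes the results in the measure $\theta_t$. For greedy BOA, the exponent of $\epsilon$ and the form $d^{\Theta(m)}$ of the constant are now determined for $d\ge3$. We have not determined the constant in the exponent of $d^{\Theta(m)}$, which for large $d$ and $m$ lies between $1/4$ and $2$. Our lower bound does not cover blocks of size two, and we do not know whether the logarithms in Theorem 4.2 are needed.

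Table 1: Rates for fixed block sizes, uniformly in the data, under Assumption 2.1

| Algorithm | Shtern and Ben-Tal [15] | This paper |
|---|---|---|
| GBOA | $O(N^{-1/2})$ | $O(1/N)$, optimal in general |
| RBOA (in expectation) | $O(N^{-1/2})$ | $O(1/N)$, optimal in general |
| CBOA | no rate given | may have no stationary limit point |

## A Proof of Lemma 5.1

Let $H(w)$ be the symmetric $2\times2$ matrix with $e^TH(w)e=\|w[e]\|^2$ for all $e$. Its trace is $\|w\|^2$. For unit vectors $z$ and $w$, the matrix $E=H(w)-zz^T$ has trace zero, and $\|Y_\alpha\|^2=1+e_\alpha^TEe_\alpha$. Thus

$$
\|Y_1\|^2-1=E_{11}=-E_{22},\qquad\|Y_2\|^2-1=E_{12}.\tag{12}
$$

If $w=z^{\otimes q}$, then $E=0$, so the $Y_\alpha$ are unit vectors. Taking $y_\alpha=Y_\alpha$ and $z'=z^q$ gives a zero of $p$.

(i) Suppose that $p=0$. By (12), $E=0$, so $w[z^\perp]=0$. Since $w$ is symmetric, its contraction with $z^\perp$ vanishes in every factor. Hence $w=\pm z^{\otimes q}$ and $z'=\pm z^q$. So $\varphi'-q\varphi\in\pi\mathbb Z$ on the zero set of $p$. By compactness, (i) holds for $\eta_1$ small enough. We also take $\eta_1\le1$.

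(ii) Let $R_s$ be the rotation by the angle $s$. Move $(z,w,z')$ along the curve $(R_sz,\ R_s^{\otimes q}w,\ R_{qs}z')$, and denote derivatives at $s=0$ by dots. The term $\|z'-\Pi w\|^2$ is constant along this curve. Moreover $\|\dot w\|\le q$ and $\|\dot Y_\alpha\|\le2q$. Give $y_\alpha$ the tangent velocity
$$\dot y_\alpha=\dot Y_\alpha-(y_\alpha^T\dot Y_\alpha)\,y_\alpha,$$
whose norm is at most $2q$. Then

$$
\dot p=-2\sum_\alpha\big(y_\alpha^T(y_\alpha-Y_\alpha)\big)\big(y_\alpha^T\dot Y_\alpha\big).
$$

Since $\|y_\alpha-Y_\alpha\|\le\sqrt p\le1$, both quantities in (12) have absolute value at most $3\sqrt p$. Along the curve, $E$ becomes $R_sER_s^T$, so the pair $(E_{11},E_{12})$ rotates with angular speed $2$. Differentiating (12) therefore gives $|Y_\alpha^T\dot Y_\alpha|\le3\sqrt p$, and hence $|y_\alpha^T\dot Y_\alpha|\le(2q+3)\sqrt p$. It follows that

$$
|\dot p|\le4(2q+3)p\le14qp .
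$$

By the chain rule, $\dot p$ equals $\tau+q\tau'$ plus the contributions of $w$, $y_1$ and $y_2$. These total at most $(q+2q+2q)\delta$ in absolute value. Therefore

$$
|\tau+q\tau'|\le5q\delta+14qp .\tag{13}
$$

The Łojasiewicz gradient inequality [11] states that near each zero of a real analytic function $p$ there are $\beta\in(0,1)$ and $C_2>0$ with $|p|^{1-\beta}\le C_2\|\operatorname{grad}p\|$. The product of the five spheres is a compact analytic manifold. So, after decreasing $\eta_1$, a single pair $(\beta,C_2)$ works wherever $p\le\eta_1$, and it depends only on $d$. Since $\|\operatorname{grad}p\|\le|\tau|+|\tau'|+3\delta$, we obtain
$$p\le C_2\,p^\beta\big(|\tau|+|\tau'|+3\delta\big).$$
Substituting this into (13) proves (ii), with $C_1=14qC_2$. $\square$
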